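\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sr}{\operatorname{sr}}

\title{Efficient Inference via Stacked Sketches:\\
Nearly Optimal Memory for Stable Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case memory needed to run a stable neural network. Consider any feedforward network with $1$-Lipschitz activations whose squared weights sum to at most $S\ge1$. Suppose that the query and the activation vector have norm at most $R$, even when the preactivations are perturbed by a vector of norm at most $\rho\le R$. We construct a sketch that, with probability $0.9$ on each such query, returns the output of one of these perturbed runs to within $\rho$. For a scalar output and input dimension $d$, it takes $\widetilde O(S^2R^2/\rho^2)+O(\log d)$ bits. After hashing the query, it performs $\widetilde O(S^2R^2/\rho^2)$ lookups, additions, shifts and comparisons. There is no further dependence on depth, width or wiring. We also prove that every data structure needs $\widetilde\Omega(S^2R^2/\rho^2)$ bits when $S$ is large and $R/\rho\gtrsim\log^{3/2}S$. In this range, the memory cost of inference is therefore governed by the fourth power of the Euclidean norm of the weights.
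\end{abstract}

\section{Introduction}

The cost of a forward pass is set by the number of weights in a network. On a small device, storing and fetching those weights is often the main obstacle to deployment. Yet parameter count says little about the function that was learned. One would like to pay only for the complexity of that function and for the accuracy that the application needs.

\textbf{Inference by Sketching:} Liu, Coleman and Shrivastava~\cite{lcs} proposed replacing a trained network by a few arrays of counters. Their \textsc{Representer Sketch} fits a weighted sum of locality sensitive hashing (LSH) kernels to the network and estimates the sum with lookups and a median of means. It achieves large savings in experiments. Their universality theorem shows that a suitable kernel sum exists, but does not bound its coefficients or the size of the resulting sketch. This leaves the central question open. How small can a sketch of a given deep network be, and can hashing, lookups and aggregation reach that size?

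\textbf{Our Proposal:} We keep the counter arrays and the median of means, and change how the arrays are addressed. In a \textsc{Stacked Sketch}, the results of earlier arrays are reduced to short codes, which act as hash values for later arrays. Each neuron is computed to a random precision, and most neurons with small weights are never computed. We analyze the sketch through its backward error: it reproduces a run of the \emph{original} network with slightly perturbed preactivations.

\textbf{Contribution:} Throughout, networks are feedforward with $1$-Lipschitz activations, and guarantees hold with probability $0.9$ for each fixed query. Let $S\ge1$ bound the sum of squared weights, which is the quantity penalized by weight decay. Let $R$ bound the norms of the query and of the activations under perturbations of size $\rho\le R$.
\begin{itemize}
\item We give a sketch of size $\widetilde O(S^2R^2/\rho^2)$ with backward error $\rho$ for every architecture (Theorem~\ref{thm:upper}). A hash seed and the names of the reported outputs are the only other storage. The construction uses no data and no training.
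\item We prove a matching lower bound, up to logarithms, for large $S$ and $R/\rho\gtrsim\log^{3/2}S$ (Theorem~\ref{thm:lower}). It applies to all data structures, so pruning, quantization and distillation cannot do substantially better in the worst case.
\item We derive bounds for multi-class prediction and for layered networks (Section~\ref{sec:results}). In particular, if the Frobenius norms of the layers have product $F$, then a scalar output on the unit ball can be sketched to error $\epsilon$ with $\widetilde O(F^2/\epsilon^2)+O(\log d)$ bits at every depth and width. A linear model already needs $\Omega(F^2/\epsilon^2)$ bits in high dimension.
\end{itemize}

\section{Related Work}

\subsection{Provable Network Compression}
Arora et al.~\cite{arora} compress networks under noise stability assumptions, including an interlayer smoothness condition. Baykal et al.~\cite{baykal} sample edges using data-dependent sensitivities. Wang, Wang and Ziyin~\cite{wang} obtain uniform approximation for analytic activations, at a cost exponential in the effective input dimension. Our notion of stability is a variant of the all-layer margin of Wei and Ma~\cite{weima}. Their generalization bounds involve the width or entrywise $\ell_1$ norms.

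Two results are closest to ours. Daniely and Granot~\cite{dg} encode networks with one hidden layer at the rate $\epsilon^{-2}$, up to logarithms, and ask about deeper networks. They also allow a fixed reference matrix, which we do not. Shamir~\cite{shamir} compresses layered networks of any depth and width by sampling neurons. Write $\sr(W)=\|W\|_F^2/\|W\|^2$ for the stable rank and $\Lambda$ for the product of spectral norms. His descriptions take $\widetilde O\big((\Lambda/\epsilon)^4\sum_i\sr(W_i)\sr(W_{i+1})\big)$ bits for error $\epsilon$ on a fixed sample. Corollary~\ref{cor:spectral} reduces the exponent of $\Lambda/\epsilon$ from $4$ to the optimal $2$, with a larger polynomial factor in the depth and stable ranks.

\subsection{Hashing and Sampling}
\textsc{Representer Sketch} builds on the RACE sketch~\cite{race} and the median of means~\cite{ams}. We hash the query with CountSketch~\cite{ccf} and quantize the result, as in Euclidean LSH~\cite{datar}. Replacing multiplications by tables is an established practical technique~\cite{baluja,blalock}.

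Randomizing the precision of a summand is the idea behind multilevel Monte Carlo~\cite{giles,rhee} and precision sampling~\cite{ako}. Daniely and Granot~\cite{dg} apply it to neurons. Sampling matrix entries by their squares is due to Achlioptas and McSherry~\cite{am}. Nesting multilevel estimators directly loses a factor at every layer. We avoid this loss by sharing one set of codes across the network and controlling their total energy.

\subsection{One-Way Communication}
Our lower bound uses an indexed version of Boolean hidden hypermatching~\cite{vy}, analyzed by the Fourier method of Gavinsky et al.~\cite{gkkrw}. We prove the version we need. The new step is to solve this problem with a stable network of small total weight.

\section{Stacked Sketch: Inference with Hashing, Lookups and Aggregation}

We first specify what the sketch must compute and then describe its parts. All proofs are in the appendix. Vector norms are Euclidean, $\|W\|$ is the spectral norm, and logarithms are in base $2$.

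\subsection{Ingredient 1: Perturbed Networks}

A network has units $1,\dots,n$, input weights $U\in\R^{n\times d}$, a strictly lower triangular weight matrix $A\in\R^{n\times n}$, and a set $\mathcal O$ of output units. Each unit has a $1$-Lipschitz activation $\sigma_j$ with $\sigma_j(0)=0$. For a query $q\in\R^d$ and a perturbation $\xi\in\R^n$, the activations are
\begin{equation}\label{eq:net}
z_j^\xi(q)=\sigma_j\Big((Uq)_j+\sum_{i<j}A_{ji}z_i^\xi(q)+\xi_j\Big).
\end{equation}
Ordinary inference is the case $\xi=0$. The \emph{weight} of the network is $\|U\|_F^2+\|A\|_F^2$. Any depth and any skip connections are allowed. Biases can be supplied by a constant input coordinate, or absorbed into $\sigma_j$ by measuring activations from their values at $q=0$.

\begin{definition}
A query $q$ is \emph{$(R,\rho)$-bounded} if $\|q\|\le R$ and $\|z^\xi(q)\|\le R$ whenever $\|\xi\|\le\rho$. An answer $\hat f\in\R^{\mathcal O}$ is \emph{$\rho$-valid} for $q$ if there is a $\xi$ with $\|\xi\|\le\rho$ and $|\hat f_j-z_j^\xi(q)|\le\rho$ for all $j\in\mathcal O$.
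\end{definition}

If an output is $\Gamma$-Lipschitz in $\xi$ on the ball $\|\xi\|\le\rho$, a valid answer has error at most $(\Gamma+1)\rho$. Only stability at the given query matters.

\subsection{Ingredient 2: Sketches Addressed by Codes}

Fix a network of weight at most $S$, where $S\ge1$. We round $R$ up to a power of two and rescale, replacing $\sigma_j(t)$ by $\sigma_j(Rt)/R$. Thus we may assume $R=1$ and $\rho\le1$. Let $N$ be the least power of two that is at least $3200S/\rho^2$, and set
\[
L=\big\lceil\log(2^{16}S/\rho^2)\big\rceil,\qquad
\eta=\frac{\rho}{600\sqrt{LS}},\qquad Q=500L .
\]
Let $g=\Theta(L)$ be an odd integer, with a sufficiently large implied constant.

\textbf{Hashing the Query:} Let $H\in\{0,\pm1\}^{N\times d}$ be a CountSketch matrix. Each column has one nonzero entry. The positions are uniform and pairwise independent, and the signs are uniform, four-wise independent, and independent of the positions. A \emph{source} is one of the $N$ buckets or one of the $n$ units, with buckets listed first. The weights from sources to units are
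\[
B=(\,UH^\top\mid A\,).
\]
Let $r_j$ be the norm of row $j$ of $B$. The \emph{scale} $s_j$ of unit $j$ is the power of two in $[11r_j,22r_j)$, and $\clip_j$ denotes clipping to $[-s_j,s_j]$. Every bucket has scale $16$. A unit with $r_j=0$ has scale zero and no codes, and all its estimates below are zero.

\textbf{Codes:} Source $i$ has $L$ codes $a=(i,u)$, where $1\le u\le L$. Code $a$ has step $\delta_a=s_i2^{-u}$. On a query it takes a value $c_a\in\{-15,\dots,15\}$, representing the increment $\Delta_a=c_a\delta_a$.

For bucket $i$, clip $(Hq)_i$ to $[-10,10]$. The code $c_{iu}$ is the binary digit of weight $\delta_{iu}$ in the absolute value of this number, multiplied by its sign. We write $\hat y_i=\sum_u\Delta_{iu}$. Codes of units are defined below.

Each code is \emph{kept} independently with probability $\pi_a$, where
\[
\pi_a=1\ \text{ for buckets},\qquad \pi_a=\min\{1,\delta_a^2/\eta^2\}\ \text{ for units}.
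\]
Let $\chi_a$ indicate that $a$ is kept. The following quantities are used only in the analysis:
\begin{equation}\label{eq:virtual}
\hat z_i=\sum_{u}\frac{\chi_{iu}\Delta_{iu}}{\pi_{iu}},\qquad
p_j=\sum_iB_{ji}\hat z_i,\qquad
\tilde z_j=\sigma_j(\clip_j(p_j)),\qquad
V_j=\sum_{a\text{ before }j}\frac{\chi_a\Delta_a^2}{\pi_a}.
\end{equation}
The last sum is over the codes of all sources preceding unit $j$. We call it the \emph{energy}.

\textbf{Blocks:} Block $(j,u)$ estimates $p_j$ to precision $\delta=\delta_{ju}$. It has $g$ groups of rows. Independently in each group, each kept code $a=(i,v)$ with $B_{ji}\ne0$ receives a row with probability $\theta$, and that row holds $31$ counters:
\begin{equation}\label{eq:row}
\theta=\min\Big\{1,\frac{32QB_{ji}^2}{\pi_a\delta^2}\Big\},\qquad
T[k]=\frac{B_{ji}\,k\,\delta_a}{\pi_a\theta}\quad(-15\le k\le15).
\end{equation}
Counters are rounded to the nearest multiple of $\delta/M$, with $M$ from Lemma~\ref{lem:size}. On a query, each row contributes $T[c_a]$. Let $P_{ju}$ be the median of the $g$ group sums. This is a median of means with the normalization folded into the counters.

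Next, round $\clip_j(P_{ju})$ down to a multiple $t$ of $\delta$. An \emph{activation table} with $2^{u+1}+1$ entries returns the shrunken value
\begin{equation}\label{eq:shrink}
Y_{ju}=\sign(\sigma_j(t))\cdot\delta\cdot\Big\lfloor\big(|\sigma_j(t)|/\delta-2\big)_+\Big\rfloor .
\end{equation}
With $Y_{j0}=0$, the code $c_{ju}$ is the integer $(Y_{ju}-Y_{j,u-1})/\delta_{ju}$, clipped to $[-15,15]$. Block $(j,u)$ is \emph{stored} exactly when code $(j,u)$ or code $(j,u+1)$ is kept.

\textbf{Intuition:} Up to logarithms, precision $\delta$ costs $r_j^2/\delta^2$ rows and is used with probability at most $\delta^2/\eta^2$. So each unit costs about $r_j^2/\eta^2$, and the network costs $S/\eta^2$. Each unit also emits centered noise of size about $\eta$, which perturbs the preactivations by about $\eta\sqrt S$. This explains the choice of $\eta$ and the two factors of $S$. The shrinkage in~\eqref{eq:shrink} ensures that an accurate block never reports more than the magnitude of its activation. As a result, estimation noise cannot inflate the energy, which controls the variance of all later blocks.

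\subsubsection{Theoretical Analysis}

\begin{lemma}[Hashing]\label{lem:hash}
Let $\|q\|\le1$. With probability at least $0.97$,
\begin{equation}\label{eq:goodH}
\|B\|_F^2\le100S,\qquad\|\hat y\|\le10,\qquad\|UH^\top\hat y-Uq\|\le\rho/2 .
\end{equation}
\end{lemma}

\begin{lemma}[Block Estimator]\label{lem:block}
Fix $H$ and the values and indicators of all codes before unit $j$.
\begin{enumerate}
\item[(a)] If $V_j\le Q$, the median of block $(j,u)$ computed from unrounded counters is within $\delta_{ju}/2$ of $p_j$, except with probability $2^{-g/2}$.
\item[(b)] If $|P_{ju}-p_j|\le\delta_{ju}$, then $|Y_{ju}-\tilde z_j|\le5\delta_{ju}$ and $|Y_{ju}|\le|\tilde z_j|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sketch Size]\label{lem:size}
Fix $H$ with $\|B\|_F^2\le100S$. The expected number of stored blocks is $O(LS^2/\rho^2)$. There is a power of two $M=O(L^5S^2/\rho^2)$, depending only on $S$ and $\rho$, such that with probability at least $0.98$:
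\begin{enumerate}
\item[(a)] the number of stored rows plus $g^2$ times the number of stored activation table entries is at most $M$;
\item[(b)] every counter of every stored block $(j,u)$ has magnitude at most $2^{O(L)}\delta_{ju}$.
\end{enumerate}
\end{lemma}

\subsection{Bridging the Gap: From One Block to the Whole Network}

The number of units is unrestricted, so we cannot take a union bound over all blocks. We instead study an \emph{ideal run}. It samples rows for every block, stored or not, and evaluates all blocks in the order of their units. Whenever $|P_{ju}-p_j|>\delta_{ju}$, it replaces $P_{ju}$ by $p_j$. The real sketch agrees with this run unless a replacement occurs in a stored block.

\begin{lemma}[Ideal Run]\label{lem:ideal}
Let $q$ be $(1,\rho)$-bounded, and fix $H$ satisfying~\eqref{eq:goodH}. With probability at least $0.98$, the ideal run has $V_j\le Q$ for all $j$, and $\tilde z=z^\xi(q)$ for some $\xi$ with $\|\xi\|\le\rho$.
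\end{lemma}

\subsection{The Whole Recipe}

\begin{algorithm}[h]
\caption{Stacked Sketch Construction}\label{alg:build}
\begin{algorithmic}
\State \textbf{Input:} a network of weight at most $S$ and a tolerance $\rho$, rescaled so that $R=1$
\State Draw $H$, form $B$ and the scales, and draw the indicators $\chi_a$
\State For each stored block, sample its rows by~\eqref{eq:row} and tabulate~\eqref{eq:shrink}
\State For each $j\in\mathcal O$ with $s_j>\rho$, record its name and the block $(j,u)$ with $\rho/10<\delta_{ju}\le\rho/5$
\State If $\|B\|_F^2>100S$, or Lemma~\ref{lem:size}(a) or (b) is violated, return an empty sketch
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Inference via Stacked Sketch}\label{alg:query}
\begin{algorithmic}
\State \textbf{Input:} a query $q$
\State Compute $Hq$ and read off the bucket codes
\State In order, evaluate the stored blocks and the kept codes
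\State Report $Y_{ju}$ for each recorded output; all other outputs are implicitly zero
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sketching a Network]\label{thm:upper}
Let a network~\eqref{eq:net} have weight at most $S$, where $S\ge1$. Let $0<\rho\le R$ and $\kappa=R/\rho$. Algorithm~\ref{alg:build} produces a sketch of
\[
O\big(S^2\kappa^2\log^6(2S\kappa)+\log d\big)
\]
bits, together with the names of $O(S\kappa^2)$ output units. For each fixed $(R,\rho)$-bounded query, Algorithm~\ref{alg:query} returns a $\rho$-valid answer with probability at least $0.9$. It makes one pass over the query, with one hash evaluation and one addition per coordinate. It then performs $O(S^2\kappa^2\log^5(2S\kappa))$ lookups, additions, subtractions, shifts and comparisons on integers of $O(\log(2S\kappa))$ bits.
\end{theorem}

\textbf{Memory Requirement:} The bound includes the hash seed, all pointers and all rounding. Hidden units need no names, and each block works in units of its own step. This is why even $\log n$ is absent.

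\textbf{Computation Requirement:} Once the query is hashed, inference uses no multiplication. The activation functions are evaluated only during construction.

\section{Optimality and Consequences}\label{sec:results}

\subsection{A Lower Bound for Every Data Structure}

For a linear model, $\widetilde O(S\kappa^2)$ bits beyond the hash seed suffice: store $UH^\top$ after rounding. One might therefore suspect that the second factor of $S$ is an artifact of sampling. It is necessary.

\begin{theorem}[Memory Lower Bound]\label{thm:lower}
There are constants $C,c>0$ such that the following holds whenever $S\ge C$ and $\kappa=R/\rho\ge C\log^{3/2}S$. There is a family of single-output networks of weight at most $S$, made of ReLU and linear units, and a set of queries that are $(R,\rho)$-bounded for all of them. Any encoding of these networks that yields a $\rho$-valid answer with probability at least $2/3$, for each network and query, requires at least
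\[
c\,S^2\kappa^2/\log^4S
\]
bits. The encoder and decoder may use unlimited time and shared randomness.
\end{theorem}

The input dimension in this family is $O(S\kappa^2)$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to powers of $\log(S\kappa)$. The hard networks are very stable: their outputs are $O(\sqrt{\log S})$-Lipschitz in $\xi$ everywhere. Each stores a sign matrix, and a query asks about parities within one column. The next lemma shows that answering requires a constant fraction of the bits of the matrix.

\begin{lemma}[Indexed Hypermatching]\label{lem:comm}
Let $m=2^t$ with $t\ge9$, and let $h=\lfloor m/(8t)\rfloor$. Alice receives a uniform $X\in\{\pm1\}^{m\times k}$ and sends Bob an $\ell$-bit message. Independently, draw a uniform column index $\iota$, a uniform sequence of disjoint $t$-sets $E_1,\dots,E_h\subseteq[m]$, and a uniform sign $\omega$. Bob receives $\iota$, the sets, and the signs $b_e=\omega\prod_{i\in E_e}X_{i\iota}$. If he recovers $\omega$ with probability at least $2/3$, then $\ell\ge mk/128$.
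\end{lemma}

\subsection{Multi-Class Prediction}

The size of \textsc{Representer Sketch} is linear in the number of classes, which~\cite{lcs} lists as a limitation. Suppose the class scores are linear units that feed no other unit. Define the \emph{margin} of $q$ as the least $\|\xi\|$ for which the predicted class is no longer the unique maximizer of the scores.

\begin{corollary}\label{cor:class}
For each $(R,\rho)$-bounded query of margin greater than $3\rho$, the sketch of Theorem~\ref{thm:upper} predicts the same class as the network with probability at least $0.9$. For fixed $S$ and $\kappa$, the number $K$ of classes enters the memory bound only through $O(S\kappa^2\log K)$ bits of names.
\end{corollary}

\subsection{Layered Networks}

Let $h_0=q$ with $\|q\|\le1$, let $h_i=\sigma_i(W_ih_{i-1})$, and let $f(q)=h_D$ be scalar. Each $\sigma_i$ acts coordinatewise by $1$-Lipschitz functions that vanish at zero. We say that $f$ has an \emph{$\epsilon$-sketch of size $Z$} if a structure of $Z+O(\log d)$ bits estimates each fixed $f(q)$ within $\epsilon$ with probability at least $0.9$, using one hashing pass and $O(Z)$ operations of the kinds in Theorem~\ref{thm:upper}. Answers are expressed in units of the norm product $\Lambda$ or $F$ below.

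\begin{corollary}[Spectral Norms]\label{cor:spectral}
Let $\Lambda=\prod_i\|W_i\|$ and $0<\epsilon\le\Lambda$. Then $f$ has an $\epsilon$-sketch of size
\[
\widetilde O\Big(D^2\Big(\sum_i\sr(W_i)\Big)^2\frac{\Lambda^2}{\epsilon^2}\Big),
\]
where the hidden logarithms involve only $D$, the stable ranks and $\Lambda/\epsilon$.
\end{corollary}

\begin{corollary}[Frobenius Norms]\label{cor:frob}
Let $F=\prod_i\|W_i\|_F$ and $0<\epsilon\le F/2$. At every depth and width, $f$ has an $\epsilon$-sketch of size $(F/\epsilon)^2\log^{O(1)}(2F/\epsilon)$. If $d\ge(F/\epsilon)^2$, then $\Omega(F^2/\epsilon^2)$ bits are necessary already for linear functions.
\end{corollary}

To remove the depth, we build on the observation of Golowich, Rakhlin and Shamir~\cite{grs} that under a Frobenius constraint a layer either contracts or is close to rank one. We use it to replace all but $O(\log(F/\epsilon))$ layers by a lookup in a small decision tree.

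\subsection{Discussion on Limitations}

Our guarantees concern queries chosen independently of the sketch. In the corollaries, a median or majority of $O(\log(1/\beta))$ copies reduces the failure probability to $\beta$, but this does not give a uniform guarantee over the ball. The radius $R$ covers all activations together, and shared weights count in $S$ once per use. Both may grow with the size of a practical model or its number of classes. The constants are large, and we report no experiments. We do not claim that the depth factor in Corollary~\ref{cor:spectral} is optimal.

\section{Conclusion}

Counter arrays and medians of means can simulate any feedforward network with Lipschitz activations on its stable queries, once the arrays are allowed to address one another. The cost is $\widetilde O(S^2R^2/\rho^2)$. In the range of Theorem~\ref{thm:lower}, no representation improves the worst-case memory by more than logarithmic factors.

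\begin{thebibliography}{99}\small
\bibitem{lcs} Z. Liu, B. Coleman, A. Shrivastava. Efficient inference via universal LSH kernel. arXiv:2106.11426, 2021.
\bibitem{arora} S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
\bibitem{baykal} C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. ICLR, 2019.
\bibitem{wang} H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\bibitem{weima} C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.
\bibitem{dg} A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. ALT, 2024.
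\bibitem{shamir} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem{race} B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. WWW, 2020.
\bibitem{ams} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
\bibitem{ccf} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
\bibitem{datar} M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.
\bibitem{baluja} S. Baluja, D. Marwood, M. Covell, N. Johnston. No multiplication? No floating point? No problem! Training networks for efficient inference. arXiv:1809.09244, 2018.
\bibitem{blalock} D. Blalock, J. Guttag. Multiplying matrices without multiplying. ICML, 2021.
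\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{rhee} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
\bibitem{ako} A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem{am} D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. JACM, 2007.
\bibitem{vy} E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.
\bibitem{gkkrw} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
\bibitem{grs} N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
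\bibitem{benes} V. E. Bene\v{s}. Optimal rearrangeable multistage connecting networks. Bell System Technical Journal, 1964.
\bibitem{knr} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:hash}}
For any $w\in\R^d$, the variable $\langle Hw,Hq\rangle$ has mean $\langle w,q\rangle$ and variance
\[
\frac1N\sum_{i\ne j}\big(w_i^2q_j^2+w_iq_iw_jq_j\big)\le\frac{2\|w\|^2\|q\|^2}{N}.
\]
Also $\E\|Hw\|^2=\|w\|^2$. Writing $y=Hq$, we get
\[
\E\|B\|_F^2\le S,\qquad\E\|y\|^2\le1,\qquad\E\|UH^\top y-Uq\|^2\le2S/N\le\rho^2/1600 .
\]
By Markov's inequality, with probability at least $0.97$ we have $\|B\|_F^2\le100S$, $\|y\|\le10$ and $\|UH^\top y-Uq\|\le\rho/4$. Then no bucket is clipped, and $\hat y$ is $y$ truncated toward zero. Hence $\|\hat y\|\le10$. Since $\sqrt N\le80\sqrt S/\rho$,
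\[
\|UH^\top(\hat y-y)\|\le10\sqrt S\cdot\sqrt N\cdot16\cdot2^{-L}\le\frac{12800S}{\rho}\,2^{-L}\le\frac\rho4 .
\]
The triangle inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Write $\delta=\delta_{ju}$.

(a) An unrounded group sum has independent terms and mean $\sum_{a=(i,v)}\chi_aB_{ji}\Delta_a/\pi_a=p_j$. Terms with $\theta=1$ are deterministic, so its variance is at most
\[
\sum_{a:\,0<\theta<1}\frac{\chi_aB_{ji}^2\Delta_a^2}{\pi_a^2\theta}\le\frac{\delta^2V_j}{32Q}\le\frac{\delta^2}{32}.
\]
By Chebyshev's inequality, it misses $p_j$ by more than $\delta/2$ with probability at most $1/8$. The median misses only if at least half of the groups do. This has probability at most $2^g8^{-g/2}=2^{-g/2}$.

(b) Clipping is $1$-Lipschitz, so $|t-\clip_j(p_j)|\le2\delta$ and $|\sigma_j(t)-\tilde z_j|\le2\delta$. By~\eqref{eq:shrink}, $|Y_{ju}-\sigma_j(t)|\le3\delta$ and $|Y_{ju}|\le(|\sigma_j(t)|-2\delta)_+\le|\tilde z_j|$. \qed

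\subsection{Proof of Lemma~\ref{lem:size}}
Summing over units, $\sum_jr_j^2\le100S$ and $\sum_js_j^2\le220^2S$. Block $(j,u)$ is stored with probability at most $2\delta_{ju}^2/\eta^2$. This event depends only on the indicators of unit $j$, so it is independent of the rows sampled for the block.

The expected number of stored activation table entries is at most
\[
\sum_{j,u}\frac{2s_j^24^{-u}}{\eta^2}(2^{u+1}+1)=O(S/\eta^2)=O(LS^2/\rho^2).
\]
This also bounds the expected number of stored blocks.

Each source has at most $L$ codes. One group of block $(j,u)$ therefore has at most $\sum_a\pi_a\theta\le32QLr_j^2/\delta_{ju}^2$ rows in expectation. The expected number of stored rows is at most
\[
\sum_{j,u}\frac{2\delta_{ju}^2}{\eta^2}\cdot\frac{32gQLr_j^2}{\delta_{ju}^2}
\le\frac{6400\,gQL^2S}{\eta^2}=O(L^5S^2/\rho^2).
\]
Markov's inequality gives (a) with probability at least $0.99$.

For (b), sum $\max_k|T[k]|/\delta_{ju}$ over all stored rows, before rounding. The probability $\pi_a\theta$ of sampling a row cancels the denominator in~\eqref{eq:row}. Since $\sum_u\delta_{iu}\le s_i$, the expectation is at most
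\[
\frac{30g}{\eta^2}\sum_{j,i}s_j|B_{ji}|s_i\le\frac{30g}{\eta^2}\,\|B\|_F\,(256N+220^2S)=2^{O(L)} .
\]
Markov's inequality applies again with failure probability $0.01$. Rounding changes a counter by less than $\delta_{ju}$. \qed

\subsection{Proof of Lemma~\ref{lem:ideal}}
In the ideal run, Lemma~\ref{lem:block}(b) applies to every block. Its conclusions also hold for $Y_{j0}=0$ with $\delta_{j0}=s_j$, because $|\tilde z_j|\le s_j$. So no code of a unit is clipped, and
\begin{equation}\label{eq:inc}
\Delta_{ju}=Y_{ju}-Y_{j,u-1},\qquad|\Delta_{ju}|\le\min\{15\delta_{ju},\,2|\tilde z_j|\}.
\end{equation}
Let $\mathcal F_j$ contain all random choices for units before $j$ and the row choices for unit $j$. Both $\tilde z_j$ and the $\Delta_{ju}$ are determined by $\mathcal F_j$. The indicators $\chi_{ju}$ are independent of it.

\textbf{Noise:} Put
\[
e_j=\hat z_j-Y_{jL}=\sum_u(\chi_{ju}/\pi_{ju}-1)\Delta_{ju}.
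\]
Then $\E[e_j\mid\mathcal F_j]=0$, so the $e_j$ are pairwise orthogonal. A term with $\pi_{ju}=1$ vanishes. Any other term has conditional variance at most $\Delta_{ju}^2/\pi_{ju}\le225\eta^2$. Hence
\[
\E\|Ae\|^2\le225L\eta^2\|A\|_F^2\le\rho^2/1600,
\]
and $\|Ae\|\le\rho/4$ with probability at least $0.99$. The vector $(Y_{jL}-\tilde z_j)_j$ has norm at most $5\cdot2^{-L}\cdot220\sqrt S$. Its image under $A$ has norm at most $1100S\,2^{-L}\le\rho/4$. Restricting $\hat z$ to the units, we conclude that
\[
\nu=A(\hat z-\tilde z)\quad\text{satisfies}\quad\|\nu\|\le\rho/2
\]
with probability at least $0.99$.

\textbf{Perturbation:} Suppose $\|\nu\|\le\rho/2$. Let $\zeta=UH^\top\hat y-Uq$ and $\mu=UH^\top\hat y+A\tilde z$. Then $\|\zeta\|\le\rho/2$ and $p=\mu+\nu$. Define
\[
\xi_j=\zeta_j+\clip_j(p_j)-\mu_j .
\]
This gives $\clip_j(p_j)=(Uq+A\tilde z+\xi)_j$, and therefore $\tilde z=z^\xi(q)$.

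We show by induction that $|\xi_j|\le|\zeta_j|+|\nu_j|$. If this holds before $j$, then $(\xi_1,\dots,\xi_{j-1},0,\dots,0)$ has norm at most $\rho$. That perturbation produces the activations $\tilde z_i$ for $i<j$. Since $q$ is $(1,\rho)$-bounded, $\sum_{i<j}\tilde z_i^2\le1$. By Cauchy--Schwarz, $|\mu_j|\le r_j\sqrt{100+1}\le s_j$. Clipping therefore cannot move $p_j$ farther from $\mu_j$, so $|\clip_j(p_j)-\mu_j|\le|\nu_j|$. This completes the induction. It follows that $\|\xi\|\le\rho$ and $\|\tilde z\|\le1$.

\textbf{Energy:} Return to the unconditioned ideal run. Let $I_j$ indicate the event $\sum_{i\le j}\tilde z_i^2\le1$, which is determined by $\mathcal F_j$. By~\eqref{eq:inc},
\[
\E\sum_jI_j\sum_u\frac{\chi_{ju}\Delta_{ju}^2}{\pi_{ju}}
=\E\sum_jI_j\sum_u\Delta_{ju}^2\le4L\,\E\sum_jI_j\tilde z_j^2\le4L .
\]
With probability at least $0.99$, the random sum on the left is at most $400L$. If also $\|\nu\|\le\rho/2$, then every $I_j$ equals one. The digits of a bucket share a sign, so the buckets contribute at most $\|\hat y\|^2\le100$ to the energy. Thus $V_j\le100+400L\le Q$ for all $j$. \qed

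\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Correctness:} Rescale to $R=1$, fix a bounded query, and condition on $H$ satisfying~\eqref{eq:goodH}. Call block $(j,u)$ \emph{bad} if, in the ideal run, $V_j\le Q$ and its unrounded median misses $p_j$ by more than $\delta_{ju}/2$. By Lemma~\ref{lem:block}(a), this has probability at most $2^{-g/2}$. Badness is determined by $\mathcal F_j$, so it is independent of whether the block is stored. By Lemma~\ref{lem:size}, the probability that some stored block is bad is $O(2^{-g/2}LS^2/\rho^2)$. This is at most $0.01$ by the choice of $g$.

Now suppose that the conclusions of Lemmas~\ref{lem:hash}, \ref{lem:size} and~\ref{lem:ideal} hold and that no stored block is bad. The total failure probability is at most $0.03+0.02+0.02+0.01<0.1$. A stored group has at most $M$ rows, so rounding moves each group sum, and hence the median, by at most $\delta_{ju}/2$. Thus the ideal run makes no replacement in a stored block. Stored blocks read only kept codes, and kept codes of units use only stored blocks. By induction, the real and ideal runs agree on all of them.

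Let $j$ be an output. If $s_j\le\rho$, the answer zero is within $\rho$ of $\tilde z_j$. If $s_j>\rho$, the level in Algorithm~\ref{alg:build} exists because $\delta_{jL}\le220\sqrt S\,2^{-L}<\rho/10$. Its step exceeds $\eta$, so its code is always kept and its block is stored. Lemma~\ref{lem:block}(b) gives $|Y_{ju}-\tilde z_j|\le\rho$. Since $\tilde z=z^\xi(q)$ with $\|\xi\|\le\rho$, the answer is valid.

\textbf{Cost:} An empty sketch meets all the bounds, so suppose the checks in Algorithm~\ref{alg:build} pass. At most $\sum_js_j^2/\rho^2=O(S/\rho^2)$ outputs are recorded. In units of $\delta_{ju}/M$, all counters and group sums of block $(j,u)$ are integers of $O(L)$ bits. The activation table stores the integer $Y_{ju}/\delta_{ju}$, and a code is obtained by clipping $Y_{ju}/\delta_{ju}-2Y_{j,u-1}/\delta_{j,u-1}$. Hence the scales need not be stored. All recorded outputs have the same step, the unique power of two in $(\rho/10,\rho/5]$.

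Each row needs a pointer of $O(L)$ bits, and the standard polynomial hash families need $O(\log d+L)$ seed bits. The total is $O(ML+\log d)$ bits. Reading the bucket digits takes $O(NL)$ operations, each row takes $O(1)$, and each median takes $O(g^2)$ comparisons. Lemma~\ref{lem:size}(a) gives the time bound. \qed

\subsection{Proof of Lemma~\ref{lem:comm}}
We use the Bonami--Beckner inequality~\cite{odonnell}: for $\phi:\{\pm1\}^m\to\R$ and $0\le\alpha\le1$,
\[
\sum_{T\subseteq[m]}\alpha^{|T|}\hat\phi(T)^2\le\|\phi\|_{1+\alpha}^2 .
\]
In this proof, norms and densities are taken with respect to the uniform measure.

By averaging, we may fix the randomness of the protocol. Let $p$ be the density of column $X_\iota$ given $\iota$ and the message. The columns are independent, so their mutual informations with the message sum to at most $\ell$. Thus $\E\log p(X_\iota)\le\ell/k$. Since $x\log(1/x)\le1$, the negative part of $\log p(X_\iota)$ has mean at most one. Markov's inequality gives
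\begin{equation}\label{eq:beta}
\beta:=\Pr\big[p(X_\iota)>2^{m/16}\big]\le\frac{16(\ell/k+1)}{m}.
\end{equation}

Fix $\iota$ and the message, and put $\phi=p\cdot\mathbf 1[p\le2^{m/16}]$. Then $\E\phi^{1+\alpha}\le2^{\alpha m/16}$, so $\|\phi\|_{1+\alpha}^2\le2^{\alpha m/8}$. For $J\subseteq[h]$ of size $j\ge1$, the set $E_J=\bigcup_{e\in J}E_e$ is a uniform subset of size $jt$. Take $\alpha=8jt/m\le1$. Using $\binom m{jt}\ge(m/(jt))^{jt}$,
\[
\E\,\hat\phi(E_J)^2\le(jt/m)^{jt}\,\alpha^{-jt}\,2^{jt}=4^{-jt}=m^{-2j}.
\]
The sum of these bounds over nonempty $J$ is $(1+m^{-2})^h-1\le1/m$.

Push the measure with density $\phi$ forward under the $h$ parities, and call the resulting density $\psi$. Then $\hat\psi(J)=\hat\phi(E_J)$. Parseval's identity and Cauchy--Schwarz give $\E\|\psi-\hat\psi(\emptyset)\|_1\le m^{-1/2}$. The true conditional density $\Psi$ of the parities is $\psi$ plus a nonnegative function, whose mass averages to $\beta$. Bob must distinguish $\Psi(b)$ from $\Psi(-b)$. His success probability is at most
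\[
\tfrac12+\tfrac14\,\E\|\Psi(\cdot)-\Psi(-\,\cdot)\|_1\le\tfrac12+\tfrac12\big(m^{-1/2}+\beta\big).
\]
Since $m\ge512$, success probability $2/3$ forces $\beta\ge1/4$. By~\eqref{eq:beta}, $\ell/k\ge m/64-1\ge m/128$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The networks below are positively homogeneous, so we may take $R=1$. Use $m,t,h,k$ as in Lemma~\ref{lem:comm}, and set $\gamma=1/(2\sqrt k)$.

\textbf{Gates:} We use the min-sum operation from coding theory,
\[
a\boxdot b=\tfrac12\big(|a+b|-|a-b|\big)=\sign(ab)\min\{|a|,|b|\}.
\]
It takes four ReLU units and one linear unit. The first expression shows that
\[
|a\boxdot b-a'\boxdot b'|\le\max\{|a-a'|,|b-b'|\}.
\]
A \emph{switch} with control $x$ maps
\[
(a,b)\longmapsto\Big(\frac{a+b}2+\frac{a-b}2\boxdot x,\ \ \frac{a+b}2-\frac{a-b}2\boxdot x\Big).
\]
For fixed $x$, this map is $1$-Lipschitz in the Euclidean norm and fixes the origin. For $a,b\in\{\pm\gamma\}$, it keeps the pair when $x=\gamma$ and swaps it when $x=-\gamma$.

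\textbf{Networks and Queries:} A query consists of $\frac12\mathbf e_\iota\in\R^k$ and at most $tm$ control coordinates, each equal to $\pm\gamma$. The network for $X$ passes a data vector through the following stages.
\begin{enumerate}
\item Linear units with weight matrix $2\gamma X$ compute $\gamma X_\iota$. Their total weight is $4\gamma^2mk=m$.
\item A Bene\v{s} network permutes this vector. It has $2t-1$ stages of $m/2$ switches and can realize every permutation~\cite{benes}. Bob sets the controls to move the entries indexed by $E_e$ into the $e$-th consecutive group of $t$ positions.
\item Within each of the first $h$ groups, a binary tree of $\boxdot$ gates combines the $t$ entries. One more gate combines the result with the control $\gamma b_e$. Values waiting for a later stage are copied by linear units.
\item The linear output unit adds the $h$ results with weights $1/\sqrt h$.
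\end{enumerate}
The unperturbed output is $\gamma h^{-1/2}\sum_eb_e\prod_{i\in E_e}X_{i\iota}$, which equals $\omega\gamma\sqrt h$ for Bob's query.

\textbf{Stability:} There are $O(t)$ stages. Each stage other than the first and last consists of $O(m)$ gadgets of constant size and constant weights, acting on disjoint inputs. For fixed controls, every stage after the first is a $1$-Lipschitz map of the data vector that fixes zero. Perturbing the units of one stage by $\xi'$ moves its output by $O(\|\xi'\|)$. By Cauchy--Schwarz, a perturbation $\xi$ therefore moves every data vector by $O(\sqrt t\|\xi\|)$.

The unperturbed data vectors and the controls of each stage have norm at most $\gamma\sqrt m$. So the activations within a stage have norm $O(\gamma\sqrt m+\sqrt t\|\xi\|)$. Hence there is a constant $C_0\ge1$ such that the weight is at most $C_0mt$ and, for every network and query above,
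\begin{equation}\label{eq:hard}
|z^\xi_{\rm out}-z^0_{\rm out}|\le C_0\sqrt t\,\|\xi\|,\qquad
\|z^\xi\|\le C_0\big(\gamma\sqrt{mt}+t\|\xi\|\big),\qquad
\|q\|^2\le\tfrac14+\gamma^2mt .
\end{equation}

\textbf{Parameters:} Choose the largest $t$ with $C_0\,2^tt\le S$. For large $C$ we have $t\ge9$, $t=\Theta(\log S)$, $mt=\Theta(S)$ and $h\ge m/(16t)$. Put
\[
k=\Big\lfloor\frac{h}{36C_0^2t\rho^2}\Big\rfloor .
\]
The assumption on $\kappa=1/\rho$ gives $k\ge1$, and then
\[
9C_0^2t\rho^2\le\gamma^2h\le18C_0^2t\rho^2 .
\]
The upper bound gives $\gamma^2mt=O(t^3\rho^2)$. By~\eqref{eq:hard}, all queries are $(1,\rho)$-bounded when $C$ is large. The lower bound gives $\gamma\sqrt h>(C_0\sqrt t+1)\rho$, so every $\rho$-valid answer to Bob's query has sign $\omega$.

Alice can now send the encoding of her network, and Bob can query it. By Lemma~\ref{lem:comm}, its length is at least
\[
\frac{mk}{128}=\Omega\Big(\frac{m^2}{t^2\rho^2}\Big)=\Omega\Big(\frac{S^2\kappa^2}{\log^4S}\Big).
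\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:class}}
For every $\|\xi\|\le\rho$, the predicted class leads all others by more than $2\rho$. Otherwise, adding $2\rho$ to the runner-up would end its lead with a total perturbation of norm at most $3\rho$. So every $\rho$-valid answer has the same unique maximizer. Apply Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:spectral}}
Divide each $W_i$ by its spectral norm, and replace $\sigma_i(t)$ by $\sigma_i(\Lambda_it)/\Lambda_i$, where $\Lambda_i=\prod_{j\le i}\|W_j\|$. The new network computes $f/\Lambda$ and has weight $S=\sum_i\sr(W_i)$. Every layer is $1$-Lipschitz and fixes zero, so $\|h_i\|\le1$ and $\|h_i^\xi-h_i\|\le\sqrt D\|\xi\|$.

Take $\rho=\epsilon/(2\Lambda\sqrt D)$ and $R=2\sqrt D$. Every query in the unit ball is $(R,\rho)$-bounded, and a valid answer has error at most $(\sqrt D+1)\rho\le\epsilon/\Lambda$. Apply Theorem~\ref{thm:upper} with $\kappa=4D\Lambda/\epsilon$. \qed

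\subsection{Proof of Corollary~\ref{cor:frob}}
Rescale as above, now so that $\|W_i\|_F=1$ for all $i$ and $F=1$. Let $v_i$ be a top right singular vector of $W_i$, of unit norm. Call layer $i$ \emph{thin} if all its other singular values are at most $1/2$. If it is not thin, then $\|W_i\|\le\sqrt3/2$. Set $\lambda_0=1$, and let $\lambda_i=\lambda_{i-1}/\sqrt2$ for a thin layer and $\lambda_i=\lambda_{i-1}\sqrt3/2$ otherwise.

If $\lambda_D>\epsilon/4$, then $D=O(\log(1/\epsilon))$. The argument for Corollary~\ref{cor:spectral} uses only $\|W_i\|\le1$, so it applies with $S=D$ and gives the result.

Otherwise, let $k=O(\log(1/\epsilon))$ be the first index with $\lambda_k\le\epsilon/4$, and put $\tau=\epsilon/(4k)$. Take the first $k$ layers and add linear output units $\langle v_i,h_{i-1}\rangle$ for $i\le k$. This network has weight $2k$. Apply Theorem~\ref{thm:upper} with $R=O(\sqrt k)$ and $\rho=\tau/(4\sqrt k)$. With probability at least $0.9$, it gives all these outputs within $\tau/2$, and its size is within the claimed bound.

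\textbf{Locating the Hidden State:} Define centers starting from $x_0=0$. If layer $i$ is not thin, let $x_i=\sigma_i(W_ix_{i-1})$. If it is thin, compare the estimate of $\langle v_i,h_{i-1}\rangle$ with a stored $\tau/2$-approximation of $\langle v_i,x_{i-1}\rangle$. Let $b\in\{\pm1\}$ be the sign of the difference, breaking ties arbitrarily, and put
\[
x_i=\sigma_i\big(W_i(x_{i-1}+b\lambda_{i-1}v_i/2)\big).
\]
We claim that $\|h_i-x_i\|\le\lambda_i+i\tau$. The induction step is immediate for a layer that is not thin.

For a thin layer, $w=h_{i-1}-x_{i-1}$ satisfies $\|w\|\le\lambda_{i-1}+(i-1)\tau$ and $b\langle v_i,w\rangle\ge-\tau$. Shrink $w$ into the ball of radius $\lambda_{i-1}$, and then remove its $v_i$ component if that component has sign $-b$. This gives $w'$ with $\|w-w'\|\le i\tau$, $\|w'\|\le\lambda_{i-1}$ and $0\le b\langle v_i,w'\rangle\le\lambda_{i-1}$. Splitting along $v_i$ and its orthogonal complement,
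\[
\|W_i(w'-b\lambda_{i-1}v_i/2)\|^2\le\lambda_{i-1}^2/4+\lambda_{i-1}^2/4=\lambda_i^2 .
\]
The claim follows because $W_i$ and $\sigma_i$ are $1$-Lipschitz.

\textbf{Tabulating the Remaining Layers:} The layers after $k$ form a $1$-Lipschitz map, so their value at $x_k$ is within $\epsilon/2$ of $f(q)$. Each center is determined by the preceding signs. If there are $p$ thin layers among the first $k$, then $2^{-p/2}\ge\lambda_k>\epsilon/(4\sqrt2)$. Thus there are at most $32/\epsilon^2$ sign sequences. Store the thresholds in a decision tree, and store at each leaf the value of the remaining layers to within $\epsilon/2$. All centers have norm at most $\sum_i\lambda_i/2=O(1)$, so each entry takes $O(\log(1/\epsilon))$ bits. This proves the upper bound.

\textbf{Lower Bound:} Let $m=\lfloor1/(4\epsilon^2)\rfloor$ and $f(q)=\langle w,q\rangle$ with $w\in\{\pm1/\sqrt m\}^m$, padded with zeros to dimension $d$. An estimate of $f(\mathbf e_i)$ within $\epsilon$ reveals the sign of $w_i$. Recovering a requested bit of an $m$-bit string with probability $2/3$ requires a message of $\Omega(m)$ bits~\cite{knr}. \qed

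\end{document}
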